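# Exact Conditions for Kernel Adjusted Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the limit theory for the kernel adjusted density estimator of Srihera and Stute (2011) holds. The data have a finite variance, their density $f$ is continuous and positive at the point of interest, and the initial kernel is a bounded symmetric density with compact support. We find the asymptotic variance for every such $f$, square integrable or not. For Lipschitz kernels and bandwidths between the orders $(\log n/n)^{1/2}$ and $n^{-1/5}$, the centered estimator converges at the usual rate as a process in location and scale if and only if the characteristic function of $f$ passes an explicit integral test. The lower bandwidth bound is sharp. Under conditions which control the bias, a companion criterion decides whether every consistent estimator of scale may be plugged in. For bounded densities meeting these conditions and this criterion, we also obtain the limit law of the fully adaptive estimator, with scale selected from a compact interval.

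*Key words:* Kernel density estimator, adaptive choice, weak convergence, metric entropy

## 1. Introduction and Main Results

Let $X,X_1,X_2,\dots$ be independent with density $f$, and write $K_h=h^{-1}K(\cdot/h)$. The estimator of Rosenblatt (1956) and Parzen (1962),
$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),$$
uses a kernel $K$ fixed in advance. Srihera and Stute (2011), henceforth SS, take the kernel from the family
$$q_s(u)=\sigma f(\sigma u+\theta),\qquad s=(\theta,\sigma)\in\mathbb R\times(0,\infty).$$
Estimating $f$ by $f_n$ and removing diagonal terms, they arrive at
$$\hat f_n(x,s)=\frac1{n(n-1)}\sum_{i\ne j}H_s(X_i,X_j),\qquad H_s(z,y)=\frac{\sigma}{h^2}K\Big(\frac{\sigma(x-z)+h(\theta-y)}{h^2}\Big).$$

Assuming that $\mathbb EX^2<\infty$ and that $f$ is $C^2$ near $x$, SS state expansions of bias and variance (their Theorem 1.1) and asymptotic normality (Theorem 1.2). They also state that normality persists when $\theta$ is the sample mean $\bar X$ and $\sigma$ is any consistent estimator (Theorem 1.3). This rests on a tightness assertion given without proof. The relevant process is
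$$Z_n(s)=(nh)^{1/2}\big[\hat f_n(x,s)-\mathbb E\hat f_n(x,s)\big].$$
The method was carried over to regression and to rank transformations by Eichner and Stute (2012, 2013).

Since $f$ serves as the kernel, its behavior far from $x$ matters. Section 3 shows that all three statements can fail under the assumptions just quoted, and that the third can fail even for a bounded continuous $f$. Our aim is to find the exact conditions. We use the following assumptions.

(A1): $K$ is a bounded symmetric density vanishing outside $[-1,1]$.

(A2): $\mathbb EX^2<\infty$, and $f$ is continuous and positive at $x$.

(A3): $f(x+t)=f(x)+f'(x)t+\frac12f''(x)t^2+o(t^2)$ as $t\to0$.

(A4): $f\in L^p$ and $\mathbb E|X|^{2+2/p}<\infty$ for some $1\le p\le\infty$.

The last two are needed only for the bias. Given (A2), condition (A4) holds for every bounded $f$, and for every $f$ with four moments. Put $\mu=\mathbb EX$, $a=h/\sigma$ and $R_h=\|K_h*f\|_2^2$. By Young's inequality and Fatou's lemma, $R_h\to\int f^2\in(0,\infty]$ as $h\to0$.

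**Theorem 1.1.** *Assume (A1), (A2), $h\to0$ and $nh\to\infty$. Then*
$$nh\operatorname{Var}\hat f_n(x,s)=\sigma R_h\,[f(x)+o(1)].\tag{1.1}$$
*If (A3) also holds, then*
$$\operatorname{Bias}\hat f_n(x,s)=af'(x)(\theta-\mu)+\tfrac12a^2f''(x)\,\mathbb E(X-\theta)^2+r_n+o(a^2),\tag{1.2}$$
*where $r_n\ge0$, and $r_n=o(a^2)$ under (A4). These statements are uniform for bounded $\theta$ and $\sigma$ bounded away from zero.*

For no finite $p$ can the exponent $2+2/p$ be lowered; see Example 3.1. Let $W$ be the centered Gaussian process on $L^2$ with covariance $f(x)\langle u,v\rangle$.

**Theorem 1.2.** *Assume (A1), (A2), $h\to0$ and $nh\to\infty$.*

*(a) If $f\in L^2$, the finite-dimensional distributions of $Z_n(s)$ converge to those of $W(q_s)$. Moreover, $\mathbb E[Z_n(s_n)-Z_n(s)]^2\to0$ for nonrandom $s_n\to s$.*

*(b) If $nh^2\to\infty$, then $R_h^{-1/2}Z_n(s)\to\mathcal N(0,\sigma f(x))$ in distribution, whether or not $f\in L^2$.*

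For convergence as a process we add two assumptions.

(B1): $K$ is Lipschitz on $\mathbb R$.

(B2): $\liminf nh^2/\log n>0$ and $h=O(n^{-1/5})$.

Let $\varphi$ be the characteristic function of $X$, and set
$$\tau(T)=\Big(\frac1{2\pi}\int_{|t|>T}|\varphi(t)|^2dt\Big)^{1/2},\qquad J(f)=\int_e^\infty\frac{\tau(T)}{T\sqrt{\log T}}\,dT.$$
The dilations about $\theta$, $D^\theta_vf(y)=e^{v/2}f(\theta+e^v(y-\theta))$, form a unitary group on $L^2$. Let $N_\theta(\varepsilon)$ be the least number of $L^2$-balls of radius $\varepsilon$ covering $\{D_v^\theta f:0\le v\le1\}$, and set
$$I(f,\theta)=\int_0^\infty\sqrt{\log N_\theta(\varepsilon)}\,d\varepsilon .$$
Both $J$ and $I$ are taken to be infinite if $f\notin L^2$. Throughout, $\Sigma\subset(0,\infty)$ is a compact interval of positive length. The following is our main result.

**Theorem 1.3.** *Assume (A1), (A2), (B1) and (B2). Let $S=\Theta\times\Sigma$, where $\Theta$ is a compact interval of positive length. The following are equivalent:*

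*(i) $\sup_S|Z_n|$ is bounded in probability;*

*(ii) $f\in L^2$, and $Z_n$ converges weakly in $C(S)$ to a version of $s\mapsto W(q_s)$;*

*(iii) $J(f)<\infty$.*

*For $\Theta=\{\theta\}$ the same is true with (iii) replaced by $I(f,\theta)<\infty$.*

Condition (iii) holds in every $L^2$-Sobolev space of positive order, so it admits jumps and certain poles. The lower bound in (B2) cannot be relaxed; see Proposition 3.4. We next settle the plug-in problem, including bandwidths of the optimal order $n^{-1/5}$, which the limit theorems of SS exclude. Put $\beta(\sigma)=f''(x)\operatorname{Var}X/(2\sigma^2)$.

**Theorem 1.4.** *Assume (A1)–(A4), (B1), (B2), $f\in L^2$ and $(nh^5)^{1/2}\to\kappa\in[0,\infty)$. Fix $\sigma>0$.*

*(a) If $I(f,\mu)<\infty$, then, whenever $\hat\sigma\to\sigma$ in probability,*
$$(nh)^{1/2}[\hat f_n(x,\bar X,\hat\sigma)-f(x)]\to\mathcal N\big(\kappa\beta(\sigma),\ \sigma f(x)\|f\|_2^2\big)\quad\text{in distribution.}\tag{1.3}$$

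*(b) If $I(f,\mu)=\infty$, there are statistics $\hat\sigma\to\sigma$ for which the left side of (1.3) tends to $+\infty$ in probability.*

The two criteria can disagree at no more than one location.

**Proposition 1.5.** *Let $\mathbb E|X|<\infty$. If $J(f)<\infty$, then $I(f,\theta)<\infty$ for all $\theta$. If $J(f)=\infty$, then $I(f,\theta)<\infty$ for at most one $\theta$.*

For a fixed kernel, Krieger and Pickands (1981) justified estimated bandwidths through weak convergence. Giné and Mason (2007) treat local $U$-statistics which estimate the density of a fixed function of several observations. Their sup-norm theorem has rate $n^{-1/2}$ and assumes a Donsker property, whereas here the function $X_i+a(X_j-\theta)$ degenerates as $n$ grows.

The idea that smoothing or truncation can make continuity of the Gaussian limit sufficient for weak convergence is due to Radulović and Wegkamp (2000), Mendelson and Zinn (2006) and Giné and Nickl (2008). The integral $I$ is that of Dudley (1967), and its necessity for stationary Gaussian processes is due to Fernique (1975). What we add is the reduction of $\hat f_n$ to this Gaussian problem down to the critical bandwidth, and the explicit test $J$.

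## 2. Adaptive Choice Of The Scale Parameter

SS set $h=n^{-1/5}$ and choose $\sigma$ by minimizing an estimated mean square error. With $\hat q_\sigma(u)=\sigma f_n(\sigma u+\bar X)$, their criterion (2.3) reads
$$\widehat{\operatorname{MSE}}(\sigma)=\widehat{\operatorname{Bias}}{}^2(\sigma)+n^{-1}\hat V(\sigma),\qquad \widehat{\operatorname{Bias}}(\sigma)=\int\hat q_\sigma(u)f_n(x-hu)\,du-f_n(x).$$
Here $\hat V(\sigma)$ is the sample variance of $\hat A_i+\hat B_i$, $1\le i\le n$, where
$$\hat A_i=\frac1n\sum_jH_{(\bar X,\sigma)}(X_i,X_j),\qquad \hat B_i=\frac1n\sum_jH_{(\bar X,\sigma)}(X_j,X_i).$$
The minimizer turns out not to converge to a constant, so no result of the form (1.3) covers it. Theorem 1.3 does. Write $q_\sigma=q_{(\mu,\sigma)}$, $k_\sigma=K*q_\sigma-K$ and
$$G(\sigma)=\beta(\sigma)+W(k_\sigma),\qquad \mathcal M(\sigma)=G^2(\sigma)+\sigma f(x)\|f\|_2^2 .$$

**Theorem 2.1.** *Assume (A1)–(A3) and (B1). Let $f$ be bounded with $I(f,\mu)<\infty$, let $h=n^{-1/5}$, and let $\hat\sigma$ minimize $\widehat{\operatorname{MSE}}$ over $\Sigma$. Then $\mathcal M$ has a continuous version with an almost surely unique minimizer $\sigma^*$ in $\Sigma$. The law of $\sigma^*$ is not a point mass, and*
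$$\Big(\hat\sigma,\ n^{2/5}[\hat f_n(x,\bar X,\hat\sigma)-f(x)]\Big)\to\big(\sigma^*,\ \beta(\sigma^*)+W(q_{\sigma^*})\big)\quad\text{in distribution.}$$

For classical kernel estimators, asymptotically random local bandwidths were found by Hall (1993).

If $\hat\sigma$ is consistent at a known rate, Le Cam's device of discretization removes the need for $I(f,\mu)<\infty$, (B1) and (B2).

**Proposition 2.2.** *Assume (A1)–(A4), $f\in L^2$, $nh\to\infty$ and $(nh^5)^{1/2}\to\kappa<\infty$. Let $\hat\sigma-\sigma=O_P(\eta_n)$ with $\sigma>0$ and nonrandom $\eta_n\downarrow0$. Then (1.3) holds if $\bar X$ is rounded to the nearest multiple of $n^{-1/2}$ and $\hat\sigma$ to the nearest positive multiple of $\eta_n$.*

## 3. Some Examples

Put $T_k=\exp(4^k)$ and $\tau_k=\tau(T_k)$. Since $\tau$ is nonincreasing,
$$J(f)<\infty\iff\sum_k2^k\tau_k<\infty.\tag{3.1}$$

**Example 3.1** (the moment condition). Let $1\le p<\infty$ and $2\le r<2+2/p$. Choose $\gamma$ with $(r-2)/2<\gamma<1/p$, and put $h_k=2^{-k}$. Let $f$ be the even density which on $y>0$ is proportional to
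$$1_{\{y\le1/2\}}+|y-1|^{-\gamma}1_{\{|y-1|<1/4\}}+\sum_{k\ge2}k^{-2}h_k^{r-1}1_{\{0\le y-1/h_k\le h_k\}}.$$
Then $f\in L^p$, $\mathbb E|X|^r<\infty$, and $f$ is constant near $x=0$.

Take $s=(0,1)$ and $h=h_k$. For $y$ in the $k$-th interval, $(K_{h^2}*f)(-hy)\ge ch^{-2\gamma}$. Formula (4.5) below gives $r_n\ge ck^{-2}h^{r-2\gamma}$, so the bias eventually exceeds $h^{2-\eta}$ for some $\eta>0$. With $p=r=2$ and dyadic $h$ of order $n^{-1/5}/\log n$, this contradicts Theorems 1.1 and 1.2 of SS under their assumptions (A1) and (A2).

**Example 3.2** (a pole). For $\gamma>1/2$ let
$$\varphi_\gamma(t)=(1+t^2)^{-1/4}[1+\log(1+t^2)]^{-\gamma}=\mathbb E(1+t^2)^{-1/4-\Gamma},$$
where $\Gamma$ is a standard gamma variable of shape $\gamma$. This is the characteristic function of a normal scale mixture with all moments finite. Its density $w_\gamma$ is unbounded, but positive and smooth away from zero.

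Here $\tau(T)\asymp(\log T)^{1/2-\gamma}$, so $J(w_\gamma)<\infty$ exactly when $\gamma>1$. On the other hand, $|t\varphi_\gamma'(t)|\le C\varphi_\gamma(t)$. Thus $v\mapsto D_v^0w_\gamma$ is Lipschitz in $L^2$, and $I(w_\gamma,0)<\infty$.

Let $f$ be the equal mixture of $w_\gamma$ and $\mathcal N(m,1)$, so that $\mu=m/2$, and let $x\ne0$. The normal component has Lipschitz dilation orbits and does not affect finiteness of $I$. For $\gamma>1$, case (a) of Theorem 1.4 applies for every $m$. For $1/2<\gamma\le1$ it applies exactly when $m=0$. So the exceptional location in Proposition 1.5 does occur.

**Example 3.3** (a bounded continuous density). Let $w$ be the density proportional to
$$(1-|y|)_+\Big[1+\sum_{k\ge1}2^{-k}\cos(2T_ky)\Big].$$
The triangular factor has a nonnegative Fourier transform, so the transform of $w$ is at least $c2^{-k}$ on $|t-2T_k|\le1$. By (3.1), $J(w)=\infty$.

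By Proposition 1.5, the equal mixture $f$ of $w$ and $\mathcal N(m,1)$ has $I(f,\mu)=\infty$ for all but at most one $m$. It is bounded and continuous, has all moments, and is smooth near $x=2$. For $h=n^{-1/4}$, Theorem 1.4(b) contradicts Theorem 1.3 of SS.

Finally, Theorem 1.3 fails just below the range (B2).

**Proposition 3.4.** *Assume (A1), (B1) and $1\le nh^2=o(\log n)$. There is a compactly supported density $f$, constant and positive near $x=0$, such that $J(f)<\infty$ but $\sup_{1\le\sigma\le2}|Z_n(0,\sigma)|$ is not bounded in probability.*

## 4. Lemmas and Proofs

Positive constants $c,C$ may change from line to line. We use four known results.

(T1) If each of $\zeta_1,\dots,\zeta_N$ is a sum of independent centered variables bounded by $M$, and $\operatorname{Var}\zeta_k\le\nu^2$, then
$$\mathbb E\max_k|\zeta_k|\le C\big(\nu\sqrt{\log2N}+M\log2N\big).$$
See van der Vaart and Wellner (1996, Lemmas 2.2.9 and 2.2.10).

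(T2) A degenerate $U$-statistic $\Delta_n$ of degree two, whose kernel is bounded by $M$ and has second moment at most $\nu^2$, satisfies
$$\mathbb P(n|\Delta_n|>t)\le C\exp\big[-c\min\{t/\nu,\ (nt^2/M^2)^{1/3}\}\big].$$
See Arcones and Giné (1993, Proposition 2.3).

(T3) Let a centered stationary Gaussian process on $\mathbb R$ have a continuous covariance and an infinite entropy integral on $[0,1]$ for its canonical metric. Then its supremum over the rationals of any interval of positive length is $+\infty$ almost surely. See Fernique (1975) and Belyaev (1961).

(T4) If $f$ is bounded and (A1) and (B1) hold, then $\|f_n-\mathbb Ef_n\|_\infty=O_P(\sqrt{\log n/(nh)})$ uniformly in $\log n/n\le h\le1$. See Einmahl and Mason (2005, Theorem 1).

Put $b=ah$ and $g_t=K_t*f$. Then $H_s(z,y)=K_b(x-z-a(y-\theta))$, and its projections are
$$A_s(z)=\mathbb EH_s(z,X)=a^{-1}g_h\Big(\theta+\frac{x-z}a\Big),\qquad B_s(y)=\mathbb EH_s(X,y)=g_b(x-a(y-\theta)).$$
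With $P_n$ the empirical and $P$ the true distribution, Hoeffding's decomposition is
$$\hat f_n-\mathbb E\hat f_n=(P_n-P)(A_s+B_s)+\Delta_n(s),\tag{4.1}$$
where $\Delta_n$ is degenerate and orthogonal to the first term.

Fix $\delta\in(0,1/4]$ such that $f$ is bounded on $[x-2\delta,x+2\delta]$. Split $A_s=A_s^0+A_s^1$, where $A_s^0(z)=A_s(z)1_{\{|z-x|\le\delta\}}$.

**Lemma 4.1.** *Under the conditions for (1.1), and with the same uniformity,*
$$\|A_s^1\|_\infty=o(1),\qquad \mathbb E\hat f_n\to f(x),\qquad aPA_s^2=R_h[f(x)+o(1)],\tag{4.2}$$
$$\|g_h\|_\infty+a\|g_b\|_\infty\le C(R_h/h)^{1/2},\qquad PB_s^2\le C+o(a^2)\|g_b\|_\infty^2.\tag{4.3}$$

*Proof.* We have $a\le Ch$ and $\mathbb P(|X|>c/a)=o(a^2)$. Hence $g_h(y)=o(a^2/h)=o(a)$ uniformly in $|y-\theta|>\delta/a$, which is the first claim. For $k=1,2$,
$$a^{k-1}P(A_s^0)^k=\int_{|y-\theta|\le\delta/a}g_h^k(y)f(x-a(y-\theta))\,dy.$$
The integral of $g_h^k$ over the complementary set tends to zero. Since $\delta$ may be taken arbitrarily small, (4.2) follows.

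Let $Q=\sup_y\mathbb P(|X-y|\le h)$. There is $\eta>0$ with $K*K\ge c$ on $[-\eta,\eta]$, and some interval of length $\eta h$ has probability at least $cQ$. Thus
$$R_h=\mathbb E(K*K)_h(X_1-X_2)\ge cQ^2/h.$$
Also $\|g_t\|_\infty\le CQ/t$ for $t\le h$. This gives the first part of (4.3). The second holds because $B_s\le C$ on $|y-\theta|\le\delta/a$. $\square$

*Proof of Theorem 1.1.* Since $0\le H_s\le C/b$, (4.2) gives $\mathbb EH_s^2(X_1,X_2)\le C/b$. Together with (4.3), this yields
$$\mathbb E\Delta_n^2\le\frac C{n^2ah}=o\Big(\frac1{na}\Big),\qquad PB_s^2=o(R_h/a).\tag{4.4}$$
Now (1.1) follows from (4.1) and (4.2).

Next, $\mathbb E\hat f_n=\mathbb Ef(x+\xi)$, where $\xi=a(\theta-X)-bY$ and $Y$ has density $K$ and is independent of $X$. Note that $|\xi|\le Ca(1+|X|)$. Let $\Pi$ be the quadratic polynomial in (A3), and let $\Omega=\{a|X-\theta|\le\delta\}$. By dominated convergence,
$$\mathbb E[|f(x+\xi)-\Pi(\xi)|;\Omega]=o(a^2).$$
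Off $\Omega$ we have $|\Pi(\xi)|\le Ca^2(1+|X|)^2$, so $\mathbb E[|\Pi(\xi)|;\Omega^c]=o(a^2)$. Computing $\mathbb E\Pi(\xi)$ gives (1.2) with
$$r_n=\mathbb E[B_s(X);\ a|X-\theta|>\delta].\tag{4.5}$$
Under (A4), Hölder's inequality gives $\|g_b\|_\infty\le Cb^{-1/p}$. Hence $r_n=(ah)^{-1/p}o(a^{2+2/p})=o(a^2)$. $\square$

Put $U_i=(x-X_i)/h$, and for $v\in L^2$ define
$$W_n(v)=(nh)^{-1/2}\sum_{i=1}^n\Big[v(U_i)1_{\{h|U_i|\le\delta\}}-\mathbb Ev(U_i)1_{\{h|U_i|\le\delta\}}\Big].$$
Its variance is at most $C\|v\|_2^2$, and its summands are bounded by $2\|v\|_\infty/\sqrt{nh}$. Furthermore,
$$\sqrt{nh}\,(P_n-P)A_s^0=W_n(\psi_s),\qquad \psi_s(u)=\sigma g_h(\sigma u+\theta)=(K_a*q_s)(u).$$

*Proof of Theorem 1.2.* By (4.2) and (4.4), $\mathbb E[Z_n(s)-W_n(\psi_s)]^2=o(R_h)$, locally uniformly in $s$.

For bounded $v$ with compact support, Lindeberg's theorem gives $W_n(v)\to W(v)$ in distribution. The variance bound extends this to all $v\in L^2$, and linearity gives joint convergence. If $f\in L^2$ and $s_n\to s$, then $\psi_{s_n}\to q_s$ in $L^2$. This proves (a).

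For (b), the variance of $R_h^{-1/2}W_n(\psi_s)$ tends to $\sigma f(x)$. By (4.3), its summands are bounded by $C(nh^2)^{-1/2}\to0$, so Lindeberg's theorem applies again. $\square$

*Proof of Proposition 2.2.* With probability arbitrarily close to one, the rounded pair $\tilde s$ lies in a nonrandom set of bounded cardinality which shrinks to $(\mu,\sigma)$. By Theorem 1.2(a), $Z_n(\tilde s)-Z_n(\mu,\sigma)=o_P(1)$. The bias is given by (1.2). $\square$

We turn to the entropy conditions. Let $f\in L^2$ and $S=\Theta\times\Sigma$, where $\Theta$ may be a point. Let $N(\varepsilon)$ be the covering number of $S$ in the metric $d(s,t)=\|q_s-q_t\|_2+|s-t|$. This metric is uniformly continuous on $S\times S$. Consider the condition
$$\int_0^1\sqrt{\log2N(\varepsilon)}\,d\varepsilon<\infty.\tag{4.6}$$
We have $q_{(\theta,e^v)}=e^{v/2}(D_v^\theta f)(\theta+\cdot)$. So for $\Theta=\{\theta\}$, the metric $d$ is comparable to $\|D_v^\theta f-D_w^\theta f\|_2+|v-w|$, which is translation invariant in $(v,w)$. In this case (4.6) is therefore equivalent to $I(f,\theta)<\infty$.

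**Lemma 4.2.** *Let $f\in L^2$ and $\mathbb E|X|<\infty$.*

*(a) If $J(f)<\infty$, then (4.6) holds for every $S$.*

*(b) If $I(f,\theta)<\infty$ for two values of $\theta$, then $J(f)<\infty$.*

*Proof.* (a) Since $q_s$ is the density of $(X-\theta)/\sigma$, the Fourier transforms of $q_s$ and $q_t$ differ at frequency $\omega$ by at most $C|\omega||s-t|$. Splitting Plancherel's integral at $|\omega|=T\max\Sigma$ gives
$$\|q_s-q_t\|_2\le C[T^{3/2}|s-t|+\tau(T)].$$
A grid of mesh $T_k^{-2}$ thus shows that $N(\varepsilon_k)\le CT_k^4$ for $\varepsilon_k=C(T_k^{-1/2}+\tau_k)$. The integral in (4.6) is at most
$$C+\sum_k\varepsilon_k\sqrt{\log2N(\varepsilon_{k+1})}\le C+C\sum_k2^k\varepsilon_k,$$
which is finite by (3.1).

(b) After a translation, the two values are $0$ and $\vartheta\ne0$. We bound the area of
$$E_\varepsilon=\{s:\ \sigma\le e^2,\ \|\sigma^{-1/2}q_s-f\|_2\le4\varepsilon\}$$
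from below and from above.

In a minimal cover of $\{D_v^\theta f:0\le v\le1\}$, one ball accounts for a set of $v$ of measure at least $1/N_\theta(\varepsilon)$. Translating this set by one of its points, we see that
$$F_\theta=\{|v|\le1:\ \|D_v^\theta f-f\|_2\le2\varepsilon\}$$
has measure at least $1/N_\theta(\varepsilon)$. Now
$$D_v^0D_w^\vartheta f=\sigma^{-1/2}q_s\qquad\text{with}\qquad s=\big(\vartheta(1-e^w),\,e^{v+w}\big).$$
The map $(v,w)\mapsto s$ is injective, has Jacobian at least $|\vartheta|e^{-3}$ in modulus on $[-1,1]^2$, and sends $F_0\times F_\vartheta$ into $E_\varepsilon$. Hence
$$|E_\varepsilon|\ge\frac c{N_0(\varepsilon)N_\vartheta(\varepsilon)}.\tag{4.7}$$

Fix $T$ with $\tau=\tau(T)>0$. Let $u\in L^2$ have Fourier transform $\chi(t)=\varphi(t)1_{\{|t|>T\}}$, so that $\langle f,u\rangle=\|u\|_2^2=\tau^2$. Put
$$\Phi(s)=\langle\sigma^{-1/2}q_s,u\rangle=\frac{\sqrt\sigma}{2\pi}\int e^{-it\theta}\varphi(t)\overline{\chi(\sigma t)}\,dt.$$
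We argue as in the orthogonality relation for the wavelet transform (Grossmann and Morlet, 1984). Plancherel's theorem in $\theta$ gives
$$\int_0^{e^2}\!\!\int_{\mathbb R}\Phi^2\,d\theta\,d\sigma=\frac1{2\pi}\int|\varphi(t)|^2\int_0^{e^2}\sigma|\chi(\sigma t)|^2\,d\sigma\,dt\le\frac{C\tau^2}T.$$
Indeed, the inner integral vanishes for $|t|\le e^{-2}T$ and is at most $C\tau^2/|t|$ otherwise. On $E_{\tau/8}$ we have $\Phi\ge\tau^2/2$, so $|E_{\tau/8}|\le C/(T\tau^2)$. By (4.7),
$$N_0(\tau/8)\,N_\vartheta(\tau/8)\ge cT\tau^2.$$

Let $\Lambda$ be the set of sufficiently large $k$ with $\tau_k\ge T_k^{-1/4}$. For $k\in\Lambda$ and $\varepsilon\le\tau_k/8$, the last display gives $\log[N_0(\varepsilon)N_\vartheta(\varepsilon)]\ge c4^k$. A sum of distinct powers of two is at most twice its largest term, so
$$\sum_{k\in\Lambda}2^k1_{\{\varepsilon\le\tau_k/8\}}\le C\sqrt{\log N_0(\varepsilon)}+C\sqrt{\log N_\vartheta(\varepsilon)}.$$
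Integration over $\varepsilon$ shows that $\sum_{k\in\Lambda}2^k\tau_k<\infty$. The sum over the remaining $k$ converges by the definition of $\Lambda$. Now apply (3.1). $\square$

Lemma 4.2 proves Proposition 1.5. From now on, $\mathcal G_n\subset S$ is a product grid of mesh at most $n^{-3}$ with $O(n^6)$ points.

**Lemma 4.3.** *Assume (A1), (A2), (B1), $f\in L^2$ and $n^{-1/2}\le h=O(n^{-1/5})$. Then, on $S$,*
$$\sup_{|s-t|\le2n^{-3}}|Z_n(s)-Z_n(t)|=o_P(1),\qquad \max_{s\in\mathcal G_n}|Z_n(s)-W_n(\psi_s)|=o_P(1).$$

*Proof.* By (B1),
$$|H_s(z,y)-H_t(z,y)|\le Ch^{-4}(1+|z|)\,|s-t|.\tag{4.8}$$
Since $h^{-4}\le n^2$, the first claim follows.

We have $\|g_b\|_\infty\le\|K_b\|_2\|f\|_2\le C/h$. By Lemma 4.1, $A_s^1+B_s$ is therefore bounded by $C/h$ and has a bounded second moment. So (T1) gives
$$\mathbb E\max_{\mathcal G_n}\sqrt{nh}\,|(P_n-P)(A_s^1+B_s)|\le C\Big(\sqrt{h\log n}+\frac{\log n}{\sqrt{nh}}\Big)\to0.$$
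To the symmetrized kernel of $\Delta_n(s)$ apply (T2) with $M=Ch^{-2}$, $\nu=C/h$ and $t=\varepsilon\sqrt{n/h}$. The minimum in the exponent is at least
$$c\min\{(nh)^{1/2},(n^2h^3)^{1/3}\}\ge cn^{1/6}.$$
A union bound gives $\max_{\mathcal G_n}\sqrt{nh}\,|\Delta_n|=o_P(1)$. Now use (4.1). $\square$

**Lemma 4.4.** *Assume (A1), (A2), (B1), (B2), $f\in L^2$ and (4.6). Then $Z_n$ is asymptotically equicontinuous on $S$.*

*Proof.* Let $t=(\theta',\sigma')$ and $a'=h/\sigma'$, and write
$$\psi_s-\psi_t=K_a*(q_s-q_t)+(K_a-K_{a'})*q_t.$$
The function $K_a-K_{a'}$ is bounded by $C|\sigma-\sigma'|/h$ and vanishes outside $[-Ch,Ch]$. By the inequalities of Young and Cauchy–Schwarz,
$$\|\psi_s-\psi_t\|_2\le Cd(s,t),\qquad\|\psi_s-\psi_t\|_\infty\le Ch^{-1/2}d(s,t).$$
Consider any $m$ distinct pairs of grid points with $d(s,t)\le\varepsilon$. Necessarily $\log2m\le C\log n\le Cnh^2$. Hence (T1) gives, for the maximum over these pairs,
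$$\mathbb E\max|W_n(\psi_s-\psi_t)|\le C\varepsilon\Big(\sqrt{\log2m}+\frac{\log2m}{\sqrt{nh^2}}\Big)\le C\varepsilon\sqrt{\log2m}.\tag{4.9}$$

This is the bound needed for Dudley's chaining. Put $\eta_k=2^{-k}\eta$, and let $\pi_k$ map each grid point to a nearest point of a maximal $\eta_k$-separated subset of $(\mathcal G_n,d)$. For large $k$, $\pi_k$ is the identity. There are at most $N(\eta_{k+2})^2$ links $(\pi_ks,\pi_{k+1}s)$, each of length at most $2\eta_k$. The pairs $(\pi_0s,\pi_0t)$ with $d(s,t)\le\eta$ number at most $N(\eta_1)^2$ and have length at most $3\eta$. Summing (4.9) over these families gives
$$\mathbb E\max_{s,t\in\mathcal G_n,\ d(s,t)\le\eta}|W_n(\psi_s-\psi_t)|\le C\int_0^\eta\sqrt{\log2N(\varepsilon)}\,d\varepsilon.$$
The right side tends to zero with $\eta$, and Lemma 4.3 completes the proof. $\square$

*Proof of Theorem 1.3.* In both versions, (iii) implies (4.6). Then Lemma 4.4 and Theorem 1.2(a) give (ii), which implies (i).

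Assume (i). By Theorem 1.2(b), $f\in L^2$. If (iii) fails, then $I(f,\theta)=\infty$ for some $\theta\in\Theta$; for an interval $\Theta$ this is Lemma 4.2(b). The process $v\mapsto e^{-v/2}W(q_{(\theta,e^v)})$ is stationary, with canonical metric $\sqrt{f(x)}\,\|D_v^\theta f-D_w^\theta f\|_2$. By (T3) and Theorem 1.2(a), every interval of scales of positive length contains, for each $k$, a finite set $\Sigma_k$ with
$$\mathbb P\Big(\max_{\sigma\in\Sigma_k}Z_n(\theta,\sigma)>k\Big)>1-\frac1k\quad\text{for all large }n.\tag{4.10}$$
This contradicts (i). $\square$

The sample mean can be inserted without any entropy condition.

**Lemma 4.5.** *Under (A1), (A2), (B1), (B2) and $f\in L^2$,*
$$\sup_{\sigma\in\Sigma}|Z_n(\bar X,\sigma)-Z_n(\mu,\sigma)|=o_P(1).$$

*Proof.* We have $hg_h'=(K')_h*f$. Since $\int K'=0$ and translation is continuous in $L^2$, $\|hg_h'\|_2\to0$. Also,
$$\|hg_h'\|_\infty\le Ch^{-1/2}\sup_y\|f1_{[y-h,y+h]}\|_2=o(h^{-1/2}).$$
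Fix $M$, and put $v=\psi_{(\theta,\sigma)}-\psi_{(\mu,\sigma)}$. Uniformly in $|\theta-\mu|\le Mn^{-1/2}$ and $\sigma\in\Sigma$,
$$\|v\|_2=o\big((nh^2)^{-1/2}\big),\qquad \|v\|_\infty/\sqrt{nh}=o\big((nh^2)^{-1}\big).$$
Take $\Theta=[\mu-1,\mu+1]$ and a grid whose first coordinates include $\mu$. By (T1) and (B2), the maximum of $|W_n(v)|$ over these grid points is $o_P(1)$. Now use Lemma 4.3 and $\bar X-\mu=O_P(n^{-1/2})$. $\square$

*Proof of Theorem 1.4.* By (1.2) and Lemma 4.5, uniformly on compact sets of scales,
$$(nh)^{1/2}[\hat f_n(x,\bar X,\cdot)-f(x)]=Z_n(\mu,\cdot)+\kappa\beta(\cdot)+o_P(1).\tag{4.11}$$
Part (a) follows from Theorem 1.3 with $\Theta=\{\mu\}$.

For (b), choose $\Sigma_k\subset[\sigma,\sigma+1/k]$ and $n_1<n_2<\cdots$ such that (4.10) holds with $\theta=\mu$ for $n\ge n_k$. For $n_k\le n<n_{k+1}$, let $\hat\sigma$ be the smallest maximizer of $\hat f_n(x,\bar X,\cdot)$ over $\Sigma_k$. Then $\hat\sigma\to\sigma$, and (4.11) gives the divergence. $\square$

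*Proof of Theorem 2.1.* Here $\sqrt{nh}=h^{-2}$, and (A4) holds with $p=\infty$. We write $s=(\mu,\sigma)$. Unless otherwise stated, remainders are uniform on $\Sigma$.

*The variance estimate.* The quantity $\hat B_i$ is a value of the kernel estimator with bandwidth $b\asymp n^{-2/5}$. By (T4), $\max_i\hat B_i=O_P(1)$. From (T4), $\|g_h'\|_\infty\le C/h$ and $\bar X-\mu=O_P(h^{5/2})$ we obtain $\|\hat q_\sigma-\psi_s\|_\infty=o_P(h)$. Since $\hat A_i=h^{-1}\hat q_\sigma(U_i)$, it follows that $\max_i|\hat A_i-A_s(X_i)|=o_P(1)$.

The functions $A_s$ and $hA_s^2$ are bounded by $C/h$. By (T1) on the grid and (4.8) between grid points, their empirical and true means differ by $o_P(1)$. Thus (4.2) gives
$$h\hat V(\sigma)=\sigma f(x)\|f\|_2^2+o_P(1).$$

*The bias estimate.* Put
$$\xi_n(u)=h^{-2}(f_n-g_h)(x-hu),\qquad d_n(u)=h^{-2}[g_h(x-hu)-g_h(x)+hf'(x)u].$$
Since $\hat q_\sigma$ is a density with mean zero,
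$$h^{-2}\,\widehat{\operatorname{Bias}}(\sigma)=\int\hat q_\sigma d_n+\int\hat q_\sigma\xi_n-\xi_n(0).$$
In probability, $\hat q_1\to q_1$ in $L^2$, and the second moments of these densities converge. Scheffé's lemma along subsequences, the bound $\|\hat q_1\|_\infty=O_P(1)$ and rescaling give
$$\int|\hat q_\sigma-q_\sigma|^j(1+u^2)\,du=o_P(1),\qquad j=1,2.$$
By (A3) and the boundedness of $f$, $|d_n(u)|\le C(1+u^2)$, and $d_n(u)\to f''(x)u^2/2$ locally uniformly. Hence $\int\hat q_\sigma d_n=\beta(\sigma)+o_P(1)$.

Next, $\sup_u\mathbb E\xi_n^2(u)\le C$, so $\int\xi_n^2(u)(1+u^2)^{-1}du=O_P(1)$. By Cauchy–Schwarz, $\int\hat q_\sigma\xi_n=\int q_\sigma\xi_n+o_P(1)$. The same inequality shows that $\int q_\sigma\xi_n$ is asymptotically equicontinuous, because $\sigma\mapsto q_\sigma$ is continuous into $L^2((1+u^2)du)$. For fixed $\sigma$, the centered variable $\int q_\sigma\xi_n-\xi_n(0)-W_n(k_\sigma)$ has variance at most $C\int_{|u|>\delta/h}k_\sigma^2\to0$.

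Combining these facts with Theorem 1.3 and the joint convergence of $W_n$, we obtain
$$\big(nh\,\widehat{\operatorname{MSE}},\ Z_n(\mu,\cdot)\big)\to\big(\mathcal M,\ W(q_\cdot)\big)\quad\text{weakly in }C(\Sigma)^2.\tag{4.12}$$

*The minimizer.* For $\sigma_1\ne\sigma_2$, the functions $k_{\sigma_1}$ and $k_{\sigma_2}$ are linearly independent. To see this, suppose $\alpha_1k_{\sigma_1}=\alpha_2k_{\sigma_2}$, and let $\varphi_0$ be the characteristic function of $X-\mu$. The Fourier transform of $K$ is entire, so
$$\alpha_1[\varphi_0(t/\sigma_1)-1]=\alpha_2[\varphi_0(t/\sigma_2)-1]\quad\text{for all }t.$$
Letting $t\to\infty$ gives $\alpha_1=\alpha_2$. Two differentiations at zero then give $\alpha_1=0$.

For uniqueness we use the familiar method of perturbing a Gaussian process; compare Kim and Pollard (1990). Fix $v\in L^2$ and put $e(\sigma)=\langle k_\sigma,v\rangle$. For each path of $G$, the function
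$$t\mapsto\min_{\sigma\in\Sigma}\big\{[G(\sigma)+te(\sigma)]^2+\sigma f(x)\|f\|_2^2\big\}$$
is locally Lipschitz. Wherever it is differentiable, its derivative equals $2[G(\sigma)+te(\sigma)]e(\sigma)$ at every minimizer $\sigma$. By Fubini's theorem there is a $t$ for which, almost surely, this expression is the same at all minimizers. The laws of $G+te$ and $G$ are equivalent by the Cameron–Martin theorem, so the same holds for $t=0$.

Let $v$ range over a countable dense set. Then, almost surely, any two minimizers of $\mathcal M$ satisfy $G(\sigma_1)k_{\sigma_1}=G(\sigma_2)k_{\sigma_2}$. If they were distinct, we would have $G(\sigma_1)=G(\sigma_2)=0$ and hence $\mathcal M(\sigma_1)\ne\mathcal M(\sigma_2)$. So $\sigma^*$ is unique.

For fixed $\sigma_1\ne\sigma_2$, the pair $(G(\sigma_1),G(\sigma_2))$ has full support in the plane. Thus $\mathbb P(\mathcal M(\sigma_2)<\mathcal M(\sigma_1))>0$, and $\mathbb P(\sigma^*=\sigma_1)<1$. The limit law follows from (4.11), (4.12) and the continuous mapping theorem. $\square$

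*Proof of Proposition 3.4.* We use Baire's theorem; Mendelson and Zinn (2006) use the closed graph theorem for a similar purpose. Let $\mathcal C$ be the set of densities on $[-2,2]$ which equal $1/2$ on $[-1/2,1/2]$ and for which the norm $\|f\|_*=\|f\|_2+J(f)$ is finite. This set is convex and, by Fatou's lemma, complete.

With $\delta=1/4$, the law of $W_n$ is the same for all $f\in\mathcal C$, so we may construct it from one fixed sample. Put $Y_n[f](\sigma)=W_n(\psi_{(0,\sigma)})$, with $\psi$ computed from $f$. Let $\|\cdot\|$ denote the maximum over the grid in $[1,2]$. For fixed $n$, $Y_n[f]$ is linear and continuous in $f$.

Suppose the proposition is false. By Lemma 4.3, $\|Y_n[f]\|=O_P(1)$ for each $f\in\mathcal C$. The closed sets
$$\{f\in\mathcal C:\ \sup_n\mathbb P(\|Y_n[f]\|>M)\le1/4\},\qquad M=1,2,\dots,$$
then cover $\mathcal C$. One of them contains a ball of $\mathcal C$, with center $f^0$, say.

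Put $\ell=\log n$, $\lambda=nh^2$ and
$$w=\tfrac12\,1_{[-1/2,1/2]}+(12h)^{-1}1_{[1-3h,1+3h]}\in\mathcal C.$$
For $w$ we have $\tau(T)\le C\min(h^{-1/2},h^{-1}T^{-1/2})$, so $\|w\|_*\le C\sqrt{\ell/h}$. If $\alpha=c\sqrt{h/\ell}$ with $c$ small, then $(1-\alpha)f^0+\alpha w$ lies in the ball. By linearity,
$$\mathbb P(\alpha\|Y_n[w]\|>2M)\le1/2\quad\text{for large }n.\tag{4.13}$$

Choose at least $c/h$ grid points $\sigma_j\in[1,2]$ which are $20h$ or more apart. The intervals $\{z:|\sigma_jz/h+1|\le2h\}$ are disjoint and have probabilities between $h^2$ and $2h^2$. Let $m_j$ count the observations in the $j$-th interval. The function $\psi_{(0,\sigma_j)}$ computed from $w$ is a density, and it is at least $(12h)^{-1}$ where $|\sigma_ju-1|\le2h$. Therefore
$$\alpha Y_n[w](\sigma_j)\ge c\,\frac{m_j-6\lambda}{\sqrt{\lambda\ell}}.$$
Fix $L>0$ and let $k=\lceil L\sqrt{\lambda\ell}\,\rceil$. Since $1\le\lambda=o(\ell)$,
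$$\mathbb P(m_j\ge k)\ge(\lambda/k)^ke^{-4\lambda}=n^{-o(1)}.$$
Multinomial counts satisfy $\mathbb P(\text{all }m_j<k)\le\prod_j\mathbb P(m_j<k)$ (Mallows, 1968). The product tends to zero, because eventually it has more than $n^{1/3}$ factors. As $L$ is arbitrary, $\alpha\|Y_n[w]\|\to\infty$ in probability, contrary to (4.13). $\square$

## 5. Conclusions

When a density serves as its own kernel, its global regularity enters the analysis at a single point. Under (A1), (A2), (B1) and (B2), the integral $J(f)$ measures exactly the regularity needed for convergence in location and scale, and $I(f,\theta)$ does so for scale alone. For bounded densities satisfying (A3) and $I(f,\mu)<\infty$, this yields the limit law of the adaptive procedure of SS on a compact range of scales. For smaller bandwidths with $nh\to\infty$, our positive results cover nonrandom and discretized parameters. Kernels of unbounded support have not been considered.
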